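# Detecting Symmetric Convex Truncation of an Unknown Gaussian at Any Survival Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $d$-dimensional data come from some Gaussian, or from a Gaussian conditioned on an unknown convex set whose mass may be arbitrarily small. Our main result is a dimension-free inequality: truncation to a symmetric convex set makes the multivariate excess kurtosis at most $-\tau/50$, where $\tau$ is the total relative variance removed. The same holds for non-symmetric sets if no direction loses more than a small constant fraction of its variance. This yields a polynomial-time test using $O(d+d^2/\tau^2)$ samples, which we show is optimal up to logarithms. In particular, $O(d^2/\varepsilon^2)$ samples detect every symmetric convex truncation that removes mass at least $\varepsilon$, and $O(d)$ samples distinguish the uniform distribution on any symmetric convex body from all Gaussians.

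**Keywords:** composite hypothesis testing, kurtosis, optimal transport, thin shell, truncated statistics

## 1 Introduction

Data often reach a learning algorithm after a filter has discarded part of the population. Before correcting for such a filter, one would like to know whether it is there. Given independent observations from a distribution $Q$ on $\mathbb R^d$, we test
$$H_0:\ Q=\mathcal N(m,\Sigma)\ \text{ for some } m \text{ and } \Sigma\succ0$$
against
$$H_1:\ Q=\mathcal N(m,\Sigma)|_K\ \text{ for some } m,\ \Sigma\succ0 \text{ and convex } K\neq\mathbb R^d,$$
where $|_K$ denotes conditioning. The Gaussian probability of $K$ is called the *survival mass*.

Much of the literature on truncation concerns estimation. Daskalakis et al. (2018) estimate $(m,\Sigma)$ given a membership oracle for $K$. Kontonis et al. (2019) allow $K$ to be unknown, using $d^{O(\sqrt d)}$ samples for convex sets. Both need a lower bound on the survival mass.

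Detection can be much cheaper. When $(m,\Sigma)$ is *known*, De et al. (2023) detect any convex truncation that removes mass at least $\varepsilon$ with $O(d/\varepsilon^2)$ samples, however little mass survives. They also prove an $\Omega(d/\varepsilon)$ lower bound for symmetric sets. De et al. (2024) treat polynomial truncations of known product distributions, and ask in general when detection is cheaper than learning.

The convex truncation tests compare the first two moments of the data with their known values, so fitting $(m,\Sigma)$ removes their signal. A small survival mass then becomes a real difficulty. As $K$ shrinks, the standardised data become uniform on a convex body, and the original Gaussian leaves no trace.

We resolve this problem, up to logarithmic factors, for all symmetric convex sets and for non-symmetric sets that compress no direction strongly. The main step is to prove that these truncations have kurtosis strictly below that of the *fitted* Gaussian. We know of no published test for unknown parameters with comparable guarantees.

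The paper is organised as follows. Section 2: background. Section 3: the statistic and the kurtosis inequality. Section 4: calibration, and upper and lower bounds on the sample size. Section 5: examples. Section 6: limitations. Section 7: related results. Proofs are in Appendix A.

## 2 Background

We write $\gamma=\mathcal N(0,I_d)$ and $\|\cdot\|$ for the Frobenius norm. The letters $C,c$ denote positive universal constants.

### 2.1 Truncated Gaussians

Let $X\sim Q$ have covariance $\Sigma_Q$, and let $Z=\Sigma_Q^{-1/2}(X-\mathbb EX)$. Then $Z$ is *isotropic*: it has mean zero and identity covariance. Under $H_1$, keeping the name $K$ for the transformed set, its law is
$$\mu(dx)\propto \mathbf 1_K(x)\exp\left(-\tfrac12x^\top Bx-b^\top x\right)dx,\qquad B=\Sigma_Q^{1/2}\Sigma^{-1}\Sigma_Q^{1/2}.\tag{1}$$
The Brascamp–Lieb inequality gives $0\preceq B\preceq I$. We also allow $B=0$ and $b=0$ with $K$ bounded, which is the uniform distribution. Set
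$$A=I-B,\qquad \tau=\operatorname{tr}A\in[0,d].$$
The eigenvalues of $A$ are the fractions of variance lost in the principal directions. We call $\tau$ the *variance deficit*. It is affine invariant.

If $K$ is symmetric about $m$ and has mass at most $1-\varepsilon$, then by De et al. (2023, Lemma 14),
$$\tau\ge c\,\varepsilon.\tag{2}$$

### 2.2 Multivariate Kurtosis

For a symmetric matrix $M$, define
$$\beta(M)=\operatorname{Var}(Z^\top MZ)-2\|M\|^2 .$$
This vanishes for every Gaussian, and $\beta(I)$ is the excess kurtosis of Mardia (1970).

## 3 Methodology: The Test Statistic

### 3.1 Testing with a Fitted Kernel

Let $n=6k$ with $k\ge d$. We remove the mean by forming $Y_i=(X_{2i-1}-X_{2i})/\sqrt2$ for $i\le 3k$.

**Stage 1 (Estimate).** Compute $\hat\Sigma=\frac1k\sum_{i\le k}Y_iY_i^\top$.

**Stage 2 (Test).** Reject $H_0$ for small values of $\Delta=\frac1k\sum_{i\le k}h(Y_{k+i},Y_{2k+i})$, where
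$$h(y,y')=\tfrac12\big(y^\top\hat\Sigma^{-1}y-y'^\top\hat\Sigma^{-1}y'\big)^2-2\big(y^\top\hat\Sigma^{-1}y'\big)^2 .$$

Computing $\Delta$ takes $O(nd^2)$ operations.

### 3.2 Theoretical Analysis

#### 3.2.1 Assumptions

**Assumption 1.** The observations are i.i.d. from $Q$, and the standardised law has the form (1).

This places no restriction on the survival mass, on the smoothness of $K$, or on the conditioning of $\Sigma$.

**Assumption 2.** At least one of the following holds.

- (a) In (1), $K=-K$ and $b=0$.
- (b) $\|A\|_{\rm op}<a_0$, where $a_0>0$ is the universal constant of Theorem 1.

Case (a) covers all convex sets symmetric about the Gaussian mean, and uniform distributions on centrally symmetric bodies. Case (b) needs no symmetry and still permits exponentially small mass.

#### 3.2.2 Behaviour of the Statistic under $H_0$ and $H_1$

**Theorem 1 (Truncation lowers kurtosis).** *There are universal $a_0,\delta_0>0$ such that, under Assumptions 1 and 2,*
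$$\beta(M)\le-\tau/50\qquad\text{for all symmetric } M \text{ with } \|M-I\|_{\rm op}<\delta_0 .$$
*Moreover, if $Z$ is isotropic and uniform on a symmetric convex body, then $\operatorname{Var}|Z|^2\le1.62\,d$.*

The Gaussian value of $\operatorname{Var}|Z|^2$ is $2d$, so a bound $Cd$ with an unspecified constant would not give a test. Because the inequality holds on a neighbourhood of $I$, Stage 1 needs only $O(d)$ observations.

**Theorem 2 (Separation).** *Let $k\ge Cd$. Under $H_0$, $|\Delta|\le Cd/\sqrt k$ with probability at least $0.97$. Under Assumptions 1 and 2, $\Delta\le-\tau/100+Cd/\sqrt k$ with probability at least $0.97$.*

## 4 Methodology: Calibration and Sample Complexity

### 4.1 The Threshold

The statistic is affine invariant, so it has the same law under every Gaussian. We reject when $\Delta$ is below the $0.05$-quantile of this law, which can be simulated from $\gamma$. The explicit threshold $-Cd/\sqrt k$ from Theorem 2 also works. Neither choice uses $\tau$.

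**Theorem 3 (Upper bound).** *The test has type I error at most $0.05$. Under Assumptions 1 and 2 its power is at least $0.95$ whenever $n\ge C(d+d^2/\tau^2)$.*

### 4.2 Optimality

The *sample complexity* of a class of alternatives is the least $n$ for which some test has both worst-case errors at most $0.05$.

**Theorem 4 (Lower bound).** *Let $d\ge C$ and $e^{-c\sqrt d}\le t\le d/4$. The sample complexity of symmetric convex truncations with $\tau\ge t$ is at least*
$$c\left(d+\frac{d^2}{t^2\log^2(d+1/t)}\right).$$

The next statement uses the removed mass as the measure of separation.

**Corollary 5.** *Let $d\ge C$ and $e^{-c\sqrt d}\le\varepsilon\le1/2$. The sample complexity $n^*$ of symmetric convex truncations with survival mass anywhere in $(0,1-\varepsilon]$ satisfies*
$$\frac{c\,d^2}{\varepsilon^2\log^4(d/\varepsilon)}\le n^*\le\frac{C\,d^2}{\varepsilon^2}.$$
*When $(m,\Sigma)$ is known, $cd/(\varepsilon^2\log^2(d/\varepsilon))$ samples are still necessary.*

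Unknown parameters therefore cost a factor of about $d$. The last statement also closes, up to logarithms, the gap between $d/\varepsilon$ and $d/\varepsilon^2$ in De et al. (2023).

## 5 Examples

Each example may be observed through an unknown invertible affine map.

**Convex bodies.** The uniform distribution on any symmetric convex body has $\tau=d$, so $O(d)$ samples suffice.

**One-sided limits.** Condition $\gamma$ on $(-\infty,s]^d$, with $s$ a large constant. The survival mass is exponentially small, Assumption 2(b) holds, and $\tau$ is proportional to $d$. Again $O(d)$ samples suffice.

## 6 Limitations

We do not cover non-symmetric sets that strongly compress some direction, and Theorem 1 is false for them. For example, the isotropic simplex has $\operatorname{Var}|Z|^2=(4-o(1))d$.

The upper and lower bounds differ by logarithms, and the lower bound of order $d$ is proved only for $t\le d/4$. The constants are not tuned for practical use. Finally, other non-Gaussian distributions also have negative excess kurtosis, so a rejection does not by itself identify truncation as the cause.

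## 7 Connections with Existing Results

### 7.1 Thin-shell Inequalities

Klartag and Lehec (2025) proved $\operatorname{Var}|Z|^2\le Cd$ for isotropic log-concave vectors. Chen and Klartag obtained the sharp constant $8$ using moment measures (see Bizeul et al., 2026). The B-theorem of Cordero-Erausquin et al. (2004) exploits symmetry, but it compares $Q$ with the *untruncated* Gaussian and gives only the positive bound $\beta(I)\le2\operatorname{tr}(B^{-1}-I)$. None of these determines the sign of $\beta$. We are not aware of an earlier bound below $2d$ for all symmetric convex bodies.

### 7.2 Proof Techniques

Bounding a variance through a Neumann problem follows Klartag (2009). Differentiating the Monge–Ampère equation follows Caffarelli (2000) and Klartag and Kolesnikov (2015). Our use of the symmetry of third derivatives is analogous to the argument of Chen and Klartag. We transport from the Gaussian because its spectral gap doubles on even functions, which gives small enough constants. The formula for the Stein kernel is due to Chatterjee (2009) and Nourdin and Peccati (2009). The lower bound uses random polytopes of the kind introduced by Nazarov (2003).

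## 8 Conclusion

A single fourth-order statistic detects symmetric convex truncation of an unknown Gaussian at a near-optimal rate, whatever the survival mass. It remains open whether third and fourth cumulants together suffice for every convex set.

## Appendix A. Theoretical Results

### A.1 Definitions

For random vectors or matrices, write $\langle X,Y\rangle=\mathbb E\operatorname{tr}X^\top Y$, $\|X\|^2=\langle X,X\rangle$ and $\operatorname{Var}X=\|X-\mathbb EX\|^2$. For a matrix field, $\|\nabla X\|^2=\sum_i\|\partial_iX\|^2$.

Let $F$ be a vector field, with $(\nabla F)_{ij}=\partial_jF_i$, and let $R$ be a constant matrix. With expectations under $\mu$, define
$$\mathcal S_R(F)=\langle Rx,F\rangle-\langle R,\nabla F\rangle,\qquad N(F)^2=\|\nabla F\|^2+\|B^{1/2}F\|^2 .$$

A *smooth truncation* is an isotropic law (1) in which $K$ is a smooth bounded convex body.

A *regular pair* $(\mu,B)$ consists of a matrix $0\preceq B\preceq I$ and an isotropic density $e^{-U}$. Here $U$ is smooth, $\nabla^2U\succeq B$, and $\nabla^2U$ lies between two positive multiples of $I$. We again write $A=I-B$ and $\tau=\operatorname{tr}A$.

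**Transport notation.** For a regular pair, let $z\sim\gamma$, let $T=\nabla\varphi$ be the Brenier map from $\gamma$ to $\mu$, and let $J=\nabla^2\varphi(z)$. Write $T=\sum_{k\ge1}T_k$ for the Hermite expansion, and set
$$W_k=\mathbb ET_kT_k^\top,\qquad \tilde J=\sum_k\tfrac1k\nabla T_k,\qquad D=I-\mathbb EJ,$$
$$\Omega=\sum_k(k-1)W_k,\qquad\tilde\Omega=\sum_k\big(1-\tfrac1k\big)W_k .$$
Isotropy gives $\sum_kW_k=I$. Since $W_1=(\mathbb EJ)^2$, we have $0\preceq D\preceq I$. Each $\nabla T_k$ is symmetric, with $\mathbb E(\nabla T_k)^2=kW_k$. Hence
$$\mathbb EJ^2=I+\Omega,\quad \mathbb E\tilde J^2=I-\tilde\Omega,\quad \mathbb E\tilde JJ=I,\quad \mathbb E(J-I)^2=\Omega+2D,\quad \mathbb E(T-z)(T-z)^\top=2D.\tag{3}$$

If $P_s=e^{-s\mathsf N}$ is the Ornstein–Uhlenbeck semigroup, then $\tilde J=(1+\mathsf N)^{-1}J=\int_0^\infty e^{-s}P_sJ\,ds$. In particular, $\tilde J$ is bounded. Gaussian integration by parts, applied to $T=\mathsf N(\mathsf N^{-1}T)$ and to $z$ respectively, gives
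$$\mathcal S_R(F)=\langle R(\tilde JJ-I),\nabla F(T)\rangle=\langle R(J-I),\nabla F(T)\rangle+\langle R(T-z),F(T)\rangle\tag{4}$$
for smooth compactly supported $F$.

### A.2 Preliminary Results

**(P1)** (Brascamp and Lieb, 1976.) If $U-\frac12x^\top Bx$ is convex and $B\succ0$, then $\operatorname{Var}f\le\mathbb E\,\nabla f^\top B^{-1}\nabla f$ under the density $e^{-U}$.

**(P2)** (Reilly's formula; Kolesnikov and Milman, 2017.) For a smooth truncation, let $Lu=\operatorname{div}\nabla u-(Bx+b)^\top\nabla u$. If $f$ is smooth with mean zero, then $-Lu=f$ has a solution that is smooth up to $\partial K$ and has zero normal derivative. It satisfies $\mathbb E[gf]=\langle\nabla g,\nabla u\rangle$ for smooth $g$, and $\mathbb Ef^2\ge N(\nabla u)^2$.

**(P3)** (Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019.) If $U$ is smooth and $\alpha I\preceq\nabla^2U\preceq\alpha'I$ with $\alpha>0$, then $\varphi$ is smooth and $\alpha'^{-1/2}I\preceq J\preceq\alpha^{-1/2}I$. If $U$ is even, then $T$ is odd, by uniqueness.

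**(P4)** (Hermite expansion.) Under $\gamma$, $\operatorname{Var}G\le\|\nabla G\|^2$. If $G$ is even, then $2\operatorname{Var}G\le\|\nabla G\|^2$.

**(P5)** Under a log-concave law, polynomials $p$ of degree at most four satisfy $\mathbb Ep^2\le C(\mathbb E|p|)^2$ (Carbery and Wright, 2001). The empirical second moment of $k\ge C_\delta d$ isotropic log-concave observations is within $\delta$ of $I$ in operator norm with probability at least $0.99$ (Adamczak et al., 2010).

### A.3 Auxiliary Results

**Lemma 6 (Variational bound).** *Consider a smooth truncation, a symmetric $M$ and $\theta\in\mathbb R$. Put $G=\theta I-M/2$ and $R=M+BG$. There is a smooth field $F$ such that*
$$\tfrac14\beta(M)\le-\theta\operatorname{tr}AM+\tfrac14\operatorname{tr}MAM+2\ell-N(F)^2,$$
*where $\ell=\mathcal S_R(F)-\langle AG,\mathbb E\nabla F\rangle+\theta\,b^\top\mathbb EF$.*

**Lemma 7 (Powers of the Jacobian).** *For a regular pair and $r\in\{1,2,4\}$,*
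$$\frac{4(r+1)}{r^2}\,\|\nabla (J^{r/2})\|^2\le\tau+\mathbb E\operatorname{tr}(J^r-I)-\operatorname{tr}B(\mathbb EJ^{r+2}-I),\tag{5}$$
$$\mathbb EJ^{r+2}-I\succeq(r+1)\Omega+rD\succeq0.\tag{6}$$

**Proposition 8.** *For a regular pair with $\mu$ even, put $S=\|\tilde JJ-I\|$ and $y=\operatorname{tr}B(\Omega+2D)$. Then $\Omega\succeq2D$ and $S^2+y\le0.403\,\tau$.*

**Proposition 9.** *For a regular pair with $\|A\|_{\rm op}\le c$, we have $\|J-I\|^2+\|T-z\|^2\le0.31\,\tau$.*

**Proposition 10 (Stein bounds).** *Let $\mu$ be a smooth truncation.*

*(i) Under Assumption 2(a), there are $S,y\ge0$ with $S^2+y\le0.403\,\tau$ such that, for all $R$ and all smooth $F$,*
$$|\mathcal S_R(F)|\le\|R\|_{\rm op}\,S\,\|\nabla F-\mathbb E\nabla F\|,\qquad|\mathcal S_B(F)|\le\sqrt y\,\|\nabla F\|+\sqrt{y/2}\,\|B^{1/2}F\|.$$

*(ii) If $\|A\|_{\rm op}<c$, then $|\mathcal S_R(F)|\le\|R\|_{\rm op}\sqrt{0.31\,\tau}\,(\|\nabla F\|^2+\|F\|^2)^{1/2}$.*

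**Proposition 11 (Random polytopes).** *Let $d\ge C$, $\log d\le L\le c\sqrt d$ and $e^{-L}\le\lambda\le c\sqrt d$. Put $\sigma^2=(1+2\lambda/d)^{-1}$. There is a random symmetric convex set $K$ with the following properties.*

*(i) For $n\le e^{5L}$, the total variation distance between $\mathbb E_K(\gamma|_K)^{\otimes n}$ and $\mathcal N(0,\sigma^2I)^{\otimes n}$ is at most $0.01+C\sqrt n\,\lambda L/d$.*

*(ii) With probability at least $0.99$, the variance deficit of $\gamma|_K$ is at least $\lambda$.*

*(iii) If $e^{-L}\le\varepsilon\le\frac12$ and $\lambda\ge250\,\varepsilon L$, then $\gamma(K)\le1-\varepsilon$ with probability at least $0.99$.*

### A.4 Proofs of Main Results

**Proof of Theorem 1.** Approximate $K$ from inside by smooth bounded convex bodies, symmetric if $K$ is, and standardise again. All moments converge, as do $B$ and $b$. We may therefore assume that $\mu$ is a smooth truncation. Write $\delta=\|M-I\|_{\rm op}$.

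*Case (a).* Apply Lemma 6 with $\theta=0.8$. The first two terms sum to $(-0.55+O(\delta))\tau$. We have $R=R'+0.3B$ with $\|R'\|_{\rm op}\le1+2\delta$, and $\|AG\|\le(0.3+\delta)\sqrt\tau$. Also
$$\|\nabla F\|^2=\|\nabla F-\mathbb E\nabla F\|^2+\|\mathbb E\nabla F\|^2 .$$
Proposition 10(i) and Cauchy–Schwarz therefore give
$$\ell\le\Big[(1+O(\delta))\sqrt{S^2+0.09\tau}+0.3\sqrt y\Big]\|\nabla F\|+0.3\sqrt{y/2}\,\|B^{1/2}F\| .$$
Complete the squares and use $(p+q)^2\le1.1p^2+11q^2$ to obtain
$$2\ell-N(F)^2\le1.1S^2+0.099\tau+1.035y+O(\delta\tau)\le(0.5423+O(\delta))\tau .$$
Thus $\frac14\beta(M)\le(-0.0077+O(\delta))\tau\le-\tau/200$ when $\delta_0$ is small.

For a uniform distribution, $A=I$ and $B=0$. Taking $\theta=1$ and $M=I$ gives
$$\tfrac14\beta(I)\le-\tfrac34d+S^2+\tfrac14d .$$
Hence $\operatorname{Var}|Z|^2\le4S^2\le1.62\,d$.

*Case (b).* Let $a=\|A\|_{\rm op}$, so that $\|\nabla F\|^2+\|F\|^2\le N(F)^2/(1-a)$ for every $F$.

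We first bound $b$. Solve $-Lu=b^\top x$ and put $F_0=\nabla u-b$. By (P2), $\mathbb EF_0=0$ and $|b|^2\ge N(F_0)^2+b^\top Bb$, so $N(F_0)^2\le a|b|^2$. The identity $\mathbb ELu=0$ reads
$$|b|^2=-\mathcal S_I(F_0)+\langle Ax,F_0\rangle .$$
By Proposition 10(ii) and $\|A\|^2\le a\tau$, the right side is at most $\sqrt{a\tau}\,|b|$ when $a$ is small. Thus $|b|\le\sqrt{a\tau}$.

Now apply Lemma 6 with $\theta=1$. Here $\|R\|_{\rm op}\le\frac32+2\delta$ and $\|AG\|\le\sqrt{a\tau}$, so
$$\ell\le\big(\tfrac32\sqrt{0.31}+O(\delta+\sqrt a)\big)\sqrt\tau\,N(F).$$
It follows that $\frac14\beta(M)\le(-0.75+0.6975+O(\delta+\sqrt a))\tau\le-\tau/200$ for small $a_0$ and $\delta_0$. ∎

**Proof of Theorem 2.** By affine invariance, take $Q$ isotropic. The $Y_i$ are then isotropic and log-concave. By (P5), $M=\hat\Sigma^{-1}$ satisfies $\|M-I\|_{\rm op}<\delta_0$ with probability at least $0.99$. Condition on such an $M$.

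Expanding $Y=(Z-Z')/\sqrt2$ gives $\operatorname{Var}(Y^\top MY)=2\|M\|^2+\beta(M)/2$. Also $\mathbb E(Y^\top MY')^2=\|M\|^2$. Therefore $\mathbb Eh=\beta(M)/2$. This is zero under $H_0$, and at most $-\tau/100$ under the alternative by Theorem 1.

In both cases $\beta(M)\le0$, so $\mathbb E|h|\le4\|M\|^2\le Cd$. By (P5), $\mathbb Eh^2\le Cd^2$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 3.** The level holds by construction. By Theorem 2, the threshold is at least $-Cd/\sqrt k$. The test therefore rejects with probability at least $0.97$ once $\tau/100>2Cd/\sqrt k$. ∎

**Proof of Theorem 4.** Suppose first that $n\le d/2$. Split the coordinates as $(g,w)\in\mathbb R^{\lceil d/2\rceil}\times\mathbb R^{\lfloor d/2\rfloor}$. Restrict each coordinate of $w$ to $[-\frac12,\frac12]$. Each then has variance at most $1/12$, so $\tau\ge d/4$.

Under both hypotheses, apply the map $(g,w)\mapsto(g,w+s\Gamma g)$, where $\Gamma$ is a standard Gaussian matrix shared by all observations. The vectors $g_1,\dots,g_n$ are almost surely linearly independent. Given them, $(\Gamma g_i)_{i\le n}$ is a non-degenerate Gaussian vector. As $s\to\infty$, the total variation distance between the two mixtures therefore tends to zero. More than $d/2$ samples are needed.

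This proves the theorem for $t\ge c\sqrt d$. For smaller $t$, use Proposition 11 with $\lambda=t$ and $L=\log(d+1/t)$. If $n\le cd^2/(tL)^2$, parts (i) and (ii) force the two errors of any test to sum to at least $0.9$. ∎

**Proof of Corollary 5.** The upper bound follows from Theorem 3 and (2). For the lower bound, use Proposition 11(i) and (iii) with $L=\log(d/\varepsilon)$ and $\lambda=250\,\varepsilon L$. For known parameters, use the same sets together with $\mathrm{KL}(\mathcal N(0,\sigma^2I)\,\|\,\gamma)\le C\lambda^2/d$ and Pinsker's inequality. ∎

### A.5 Proofs of Auxiliary Results

**Proof of Lemma 6.** Let $f=\frac12(x^\top Mx-\operatorname{tr}M)$ and $V=\mathbb Ef^2=\frac12\|M\|^2+\frac14\beta(M)$. Solve $-Lu=f$ and write $\nabla u=Mx/2+F$.

By (P2), $V=\langle Mx,\nabla u\rangle$. Subtracting $\theta\,\mathbb ELu=0$ and doubling gives
$$2V=\|M\|^2-\theta\operatorname{tr}AM+2\big[\langle(M+\theta B)x,F\rangle-\theta\langle I,\nabla F\rangle+\theta\,b^\top\mathbb EF\big].$$
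The inequality in (P2) gives
$$V\ge\tfrac12\|M\|^2-\tfrac14\operatorname{tr}MAM+\langle M,\nabla F\rangle+\langle BMx,F\rangle+N(F)^2 .$$
Subtract the second display from the first, and use $\theta I+M/2=R+AG$. ∎

**Proof of Lemma 7.** For $j>0$, AM–GM gives $j^{r+2}\ge(r+1)j^2-rj$. Apply this to $J$ and take expectations to get (6).

For (5), differentiate the equation $\log\det J=U(T)-|z|^2/2+\text{const}$ twice. Writing $J^{ij}$ for the entries of $J^{-1}$ and $\mathcal Lg=\sum J^{ij}\partial_{ij}g-\nabla U(T)^\top\nabla g$, we get
$$\mathcal LJ=\Xi+J\,\nabla^2U(T)\,J-I,\qquad \Xi_{pq}=\operatorname{tr}(J^{-1}\partial_pJ\,J^{-1}\partial_qJ).$$
The once-differentiated equation gives $\sum_i(\partial_i-z_i)J^{ij}=-\partial_jU(T)$. Hence $\mathbb E[g'\mathcal Lg]=-\mathbb E\,\nabla g'^\top J^{-1}\nabla g$ for compactly supported $g'$.

Pair the matrix equation with $J^r$. At each point, use an orthonormal basis in which $J=\operatorname{diag}(j_1,\dots,j_d)$. This gives
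$$\mathbb E\sum_{p,q,l}\varphi_{pql}^2\left[\frac{j_p^r}{j_qj_l}+\sum_{s=0}^{r-1}\frac{j_p^s\,j_q^{r-1-s}}{j_l}\right]=\mathbb E\operatorname{tr}J^r-\mathbb E\operatorname{tr}\big(J^{r+2}\nabla^2U(T)\big).\tag{7}$$
To justify the integration, insert the square of a cutoff $\chi$. By (P3), the integrand on the right is bounded, and the cutoff error is at most a constant times $\sup|\nabla\chi|$ times the square root of the localised left side. The left side is therefore finite, and the error vanishes as $\chi\uparrow1$.

Since $\nabla^2U\succeq B$, the right side of (7) is at most that of (5).

On the left, $\varphi_{pql}^2$ is symmetric in its three indices. The bracket contains $r+1$ monomials, and the exponent vector of each majorises $(r-2,0,0)$. By Muirhead's inequality, the left side is at least $(r+1)\,\mathbb E\sum j_p^{r-2}\varphi_{pql}^2$. Finally,
$$\|\nabla(J^{r/2})\|^2=\mathbb E\sum\left(\frac{j_p^{r/2}-j_q^{r/2}}{j_p-j_q}\right)^2\varphi_{pql}^2\le\frac{r^2}4\,\mathbb E\sum j_p^{r-2}\varphi_{pql}^2,$$
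because for $r=1,2,4$ the squared quotient is at most $\frac{r^2}8(j_p^{r-2}+j_q^{r-2})$. ∎

**Proof of Proposition 8.** Since $T$ is odd, only odd $k$ occur, and $J,\tilde J$ are even. Thus $\Omega\succeq2(I-W_1)\succeq2D$. With (6), this gives
$$\operatorname{tr}B(\mathbb EJ^4-I)\ge2y,\qquad\operatorname{tr}B(\mathbb EJ^6-I)\ge\tfrac72y .$$
Put $\tau'=\tau-2y$, $\omega=\operatorname{tr}\Omega$, $\tilde\omega=\operatorname{tr}\tilde\Omega$, $v=\operatorname{Var}(J^2)$ and $\tilde v=\operatorname{Var}(\tilde J^2)$.

*Step 1: Hermite weights.* We have $\|\nabla J\|^2=\sum_k k(k-1)\operatorname{tr}W_k$. So (5) with $r=2$ gives $\sum_{k\ge3}(3k-1)(k-1)\operatorname{tr}W_k\le\tau'$. Comparing coefficients, for which $k=3$ is the worst case,
$$\omega\le\tau'/8,\qquad\tilde\omega\le\tau'/24,\qquad\omega-\tilde\omega\le\tau'/12.\tag{8}$$

*Step 2: the variance of $J^2$.* Let $J'$ be an independent copy of $J$. Expand in the two eigenbases and use $2j^2j'^2\le j^3j'+jj'^3$ to get
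$$\|I+\Omega\|^2=\mathbb E\operatorname{tr}J^2J'^2\le\operatorname{tr}(\mathbb EJ\,\mathbb EJ^3)\le\mathbb E\operatorname{tr}(J^3+J)-d .$$
The last step uses $\mathbb EJ\preceq I\preceq\mathbb EJ^3$. Rearranging, and using $4j\le(j+1)^2$,
$$\|\Omega\|^2\le\mathbb E\operatorname{tr}J(J-I)^2\le\tfrac14\|J^2-I\|^2 .$$
As $\|J^2-I\|^2=v+\|\Omega\|^2$, it follows that $\|J^2-I\|^2\le\frac43v$.

Now $\mathbb E\operatorname{tr}(J^4-I)=2\omega+\|J^2-I\|^2$. So (5) with $r=4$, together with (P4), gives $\frac52v\le\tau+2\omega+\frac43v-\frac72y$. By (8),
$$v\le\tfrac{15}{14}\tau-\tfrac{24}7y.\tag{9}$$

*Step 3: the variance of $\tilde J^2$.* Pair $J=(1+\mathsf N)\tilde J$ with $\tilde J^3$. In an eigenbasis of $\tilde J$, the inequality $p^2+pq+q^2\ge\frac34(p+q)^2$ and (P4) give
$$\langle\mathsf N\tilde J,\tilde J^3\rangle\ge\tfrac34\|\nabla(\tilde J^2)\|^2\ge\tfrac32\tilde v .$$
Also $\mathbb E\operatorname{tr}\tilde J^4=\|I-\tilde\Omega\|^2+\tilde v\ge d-2\tilde\omega+\tilde v$. Using (3),
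$$d-2\tilde\omega+\tfrac52\tilde v\le\langle J,\tilde J^3\rangle=\langle\tilde JJ,\tilde J^2\rangle\le d-\tilde\omega+S\sqrt{\tilde v}.$$
Since $S\sqrt{\tilde v}\le S^2/4+\tilde v$, (8) yields
$$\tilde v\le\tau'/36+S^2/6.\tag{10}$$

*Step 4: conclusion.* By (3) and $\operatorname{tr}\Omega\tilde\Omega\ge0$,
$$S^2=\langle J^2,\tilde J^2\rangle-d\le\omega-\tilde\omega+\sqrt{v\tilde v}\le\tfrac1{12}\tau'+\tfrac3{20}v+\tfrac53\tilde v .$$
Substituting (10) gives $S^2\le\frac7{39}\tau'+\frac{27}{130}v$. Substituting (9) then gives
$$S^2\le\left(\tfrac7{39}+\tfrac{81}{364}\right)\tau-\left(\tfrac{14}{39}+\tfrac{324}{455}\right)y\le0.403\,\tau-y.\qquad∎$$

**Proof of Proposition 9.** Let $a=\|A\|_{\rm op}$, $Y=\|J-I\|^2$ and $D'=I-\mathbb E\sqrt J$.

By (P3), $J\preceq(1-a)^{-1/2}I$. Hence $\mathbb EJ\succeq\sqrt{1-a}\,\mathbb EJ^2\succeq\sqrt{1-a}\,I$ and $\mathbb E\sqrt J\succeq(1-a)^{1/4}\mathbb EJ$. So $D,D'\preceq aI$.

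From $\Omega\succeq I-W_1\succeq(2-a)D$ and (3), we get $\operatorname{tr}D\le Y/(4-a)$. From $2D'=D+\mathbb E(\sqrt J-I)^2$, we get $D'\succeq0$ and $\operatorname{tr}D'\le Y$. Thus $\|D\|^2,\|D'\|^2\le aY$, and (P4) gives
$$\|\nabla J\|^2\ge Y-aY,\qquad\|\nabla\sqrt J\|^2\ge\|\sqrt J-I\|^2-aY .$$

Add (5) for $r=1$ and $r=2$. Replacing $B$ by $I$ in the last term costs $O(aY)$, by (6) and the Taylor bound $\mathbb E\operatorname{tr}(J^{r+2}-I)\le CY$. Use the identity
$$(j^3-j)+(j^4-j^2)=(j-1)^2(j^2+3j+4)+4(j-1).$$
The result is
$$2\tau+O(aY)\ge\mathbb E\operatorname{tr}\big[(J-I)^2\psi(J)\big]-4\operatorname{tr}D,\qquad\psi(j)=7+\frac8{(1+\sqrt j)^2}+3j+j^2 .$$
The tangent to $8/(1+s)^2$ at $s=\frac12$ shows that
$$\frac8{(1+s)^2}+3s^2\ge\frac{160-128s}{27}+3s^2>4 .$$
So $\psi\ge11$, and $Y\le(1+O(a))\tau/5$. Finally, $\|J-I\|^2+\|T-z\|^2=Y+2\operatorname{tr}D\le(0.3+O(a))\tau$. ∎

**Proof of Proposition 10.** For regular pairs, the bounds follow from (3), (4), Cauchy–Schwarz, and Propositions 8 and 9. In (i) we use $\mathbb E\tilde JJ=I$ together with
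$$\|B(J-I)\|^2\le y,\qquad\|B^{1/2}(T-z)\|^2=2\operatorname{tr}BD\le y/2 .$$

For a smooth truncation, let $\rho_i$ be the convolution of $\operatorname{dist}(\cdot,K)^2$ with an even mollifier of radius $1/i$. It is smooth and convex, has bounded Hessian, is at least $\operatorname{dist}(\cdot,K)^2$, and is at most $i^{-2}$ on $K$. By dominated convergence, the densities proportional to
$$\exp\big(-\tfrac12x^\top(B+I/i)x-b^\top x-i\rho_i(x)\big)$$
converge to $\mu$ together with all moments.

After standardising, they form regular pairs with matrices $B_i\to B$, where $B_i\preceq I$ by (P1). They are even when $\mu$ is. Extend $F$ to a compactly supported smooth field and pass to the limit. In (i), do so along a subsequence on which $S$ and $y$ converge. ∎

**Proof of Proposition 11.** Let $r^2=60L$, and let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Put $\nu=\lambda/(r\phi(r))\le\lambda e^{r^2/2}$. Draw a Poisson$(\nu)$ number of independent vectors $g_j\sim\mathcal N(0,I/d)$, and set
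$$K=\{x:|g_j^\top x|\le r\text{ for all }j\}.$$
With $v=|x|^2/d$, we have $\mathbb P(x\in K)=e^{-\Lambda(v)}$, where $\Lambda(v)=2\nu\bar\Phi(r/\sqrt v)$.

Let $\bar\mu=e^{-\Lambda}\gamma/\alpha$, where $\alpha=\mathbb E\gamma(K)$. By Mills' inequalities, $\eta=\Lambda(1)$ lies in $[2\lambda/(1+r^2),\,2\lambda/r^2]$.

*Step 1: $\bar\mu$ is nearly Gaussian.* Direct calculation gives
$$\Lambda'(v)=\lambda v^{-3/2}e^{r^2(1-1/v)/2},\qquad\Lambda''(v)=\Lambda'(v)\,\frac{r^2-3v}{2v^2}.$$
Since $r^2\ge7$, we have $\Lambda'\le\lambda$ on $(0,1]$, and $|\Lambda''(v)|\le\frac12\lambda r^2e^{r^2|v-1|/2}$ for all $v>0$.

Put $f=e^{-(\Lambda-\eta)/2}$ and $f_0=e^{-\lambda(v-1)/2}$. After normalisation in $L^2(\gamma)$, these are the square roots of the densities of $\bar\mu$ and $\mathcal N(0,\sigma^2I)$ with respect to $\gamma$. Both are at most $e^{\lambda|v-1|/2}$, and
$$|f-f_0|\le\lambda r^2(v-1)^2e^{(r^2+\lambda)|v-1|/2}.$$
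Since $\mathbb E_\gamma e^{\sqrt d|v-1|/4}\le C$ and $r^2+\lambda\le\sqrt d/8$, we get $\|f-f_0\|\le C\lambda r^2/d$. Jensen's inequality gives $\|f_0\|\ge1$.

The Hellinger distance between $\bar\mu$ and $\mathcal N(0,\sigma^2I)$ is therefore at most $C\lambda r^2/d$. Also $\alpha\ge e^{-\eta}/4\ge e^{-\sqrt d}/4$ and $\operatorname{Var}_{\bar\mu}|x|^2\le Cd$. By Cauchy–Schwarz, the two means of $|x|^2$ differ by at most $C\lambda r^2/\sqrt d$. Hence
$$\mathbb E_{\bar\mu}|x|^2\le d-1.5\lambda.\tag{11}$$

*Step 2: the mixture is nearly $\bar\mu^{\otimes n}$.* Fix $x_1,\dots,x_n$ with $|x_i|^2\le1.1d$, and let $\mathcal E$ be the event that all of them lie in $K$. Write $E_x=\{g:|g^\top x|>r\}$. The Poisson formula and union bounds give
$$\mathbb P(\mathcal E)\ge\prod_ie^{-\Lambda(|x_i|^2/d)},\qquad\mathbb P(x\in K\mid\mathcal E)\le\exp\Big(-\Lambda(|x|^2/d)+\nu\sum_i\mathbb P_g(E_x\cap E_{x_i})\Big).$$

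Outside a set of $\gamma$-measure $2ne^{-cd}$, we have $|x\pm x_i|^2\le2.4d$ for all $i$. On $E_x\cap E_{x_i}$, one of $|g^\top(x\pm x_i)|$ exceeds $2r$. For such $x$, this gives $\mathbb P_g(E_x\cap E_{x_i})\le2e^{-5r^2/6}$. Integrating over $x$,
$$\mathbb E[\gamma(K)\mid\mathcal E]\le\alpha\exp\big(2n\lambda e^{-r^2/3}\big)+2ne^{-cd}\le\alpha(1+e^{-12L}).\tag{12}$$

The density of the mixture with respect to $\gamma^{\otimes n}$ is $\mathbb P(\mathcal E)\,\mathbb E[\gamma(K)^{-n}\mid\mathcal E]$. By Jensen's inequality and (12), it is at least $1-e^{-7L}$ times the density of $\bar\mu^{\otimes n}$. The excluded tuples have $\bar\mu^{\otimes n}$-probability at most $ne^{-cd}/\alpha\le e^{-7L}$. The two laws are thus within $2e^{-7L}$ in total variation. Together with Step 1, this proves (i).

*Step 3: the variance deficit.* Take $n=\lfloor e^{5L}\rfloor$ and consider the sample mean of $|x|^2$. Its variance is at most $Cd/n\le C\lambda^2e^{-2L}$ under $\bar\mu$, and also under each $\gamma|_K$ by (P1).

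By Step 2 and Chebyshev's inequality, under the mixture it is within $\lambda/4$ of both $\mathbb E_{\bar\mu}|x|^2$ and $\mathbb E_{\gamma|_K}|x|^2=d-\tau$, with probability at least $0.99$. Now (ii) follows from (11).

*Step 4: the removed mass.* Under the conditions of (iii), $\eta\ge8\varepsilon$. We have $\Lambda(v)\ge\eta/2$ when $|v-1|\le1/(2r^2)$, and this event has $\gamma$-probability at least $0.99$. Hence
$$1-\alpha\ge0.99(1-e^{-4\varepsilon})\ge1.7\varepsilon .$$
Integrating (12) for $n=1$ against $\mathbb P(x_1\in K)\,\gamma(dx_1)$ gives $\operatorname{Var}\gamma(K)\le e^{-12L}+e^{-cd}$. Chebyshev's inequality proves (iii). ∎
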